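# Entropy and the Tree Complexity of Nearest Neighbor Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every log-concave source on $\mathbb{R}^d$, every nearest neighbor quantizer with output entropy $H$ can be computed exactly by a tree of hyperplane tests whose expected depth is $H+O(d\log(1+d+H))$. A similar bound holds for every density of bounded variation with a finite mean. For $d\ge5$ and sufficiently large $k\ge 2^d$, the largest excess over the entropy, among log-concave sources and codebooks of size at most $k$, has order exactly $d\log\log k$. For an arbitrary absolutely continuous source, vanishing distortion implies that asymptotically one test per bit is enough. This last statement fails for general quantizers with convex cells.

**Key words and phrases.** Vector quantization, nearest neighbor search, tree-structured quantizers, linear decision trees, entropy, shrinking cells.

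## 1 Introduction

A nearest neighbor quantizer makes the best use of its codebook, but its natural encoder examines all $k$ codewords. A balanced tree-structured quantizer needs one hyperplane test per output bit, but its cells are constrained [9]. One may try to have both advantages by computing the nearest neighbor rule itself with a tree of hyperplane tests, allowing several leaves to share a codeword [6]. The expected depth of such a tree is at least the entropy $H$ of the quantizer's output. This paper asks how much more is needed.

On the line, $H+2$ tests suffice [10]. In the plane, Arya, Malamatos, Mount and Wong [4] obtain $H+O(\sqrt H+1)$ tests, with linear storage, for cells with boundedly many sides and for convex cells on which the source is uniform. Much less is known in higher dimensions. The logarithmic bound for $k$-d trees [8] concerns random codebooks, and that of Arya and Fu [3] concerns approximate neighbors. Bose *et al.* [5] come within a dimension-dependent factor of the best tree, but do not evaluate its depth. For arbitrary codebooks, the point location method of Hopkins, Kane, Lovett and Mahajan [11], applied to all bisectors, gives $O(d\log^2 d\,\log k)+d^{1+o(1)}$ tests for any source. In that bound the dimension multiplies the number of output bits.

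Our starting point is a theorem of Nobel [14]: for an absolutely continuous source, quantizers with convex cells and vanishing distortion have shrinking cells. A fixed hyperplane then cuts few cells, so each of the first few tests in a tree can yield almost a full bit about the codeword. Deep in the tree this reasoning breaks down, because cells of small diameter may still be long relative to the current node. What is needed is a shrinking cell property that holds inside every node, in some direction. Convexity alone does not provide one, but the nearest neighbor rule does (Lemma 1).

Theorem 1 shows that, for sources with a mildly regular density, the dimension enters only through an additive term. For log-concave sources this term is $O(d\log(1+d+H))$, with an absolute constant and no assumption on the codebook. Theorem 2 gives one test per bit for nearest neighbor quantizers under the hypotheses of [14]. Theorems 3 and 4 give matching lower bounds for large codebooks in dimension five or more, even for trees that may err. Theorem 5 shows that convex cells are not enough. We count tests only, and do not consider the time needed to design a tree.

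## 2 Results

Logarithms are to base two, $\lambda$ is Lebesgue measure, and $X$ is a random vector in $\mathbb{R}^d$ with distribution $P$. A quantizer $Q$ maps $\mathbb{R}^d$ into a codebook $\{c_1,\dots,c_k\}$. Its cell containing $x$ is $Q[x]=\{u:Q(u)=Q(x)\}$, and its $r$'th power distortion is $D_r(Q)=E\|Q(X)-X\|^r$. Define the information and the entropy of its output by

$$I_Q(x)=\log\frac1{P(Q[x])},\qquad H(Q)=E\,I_Q(X).$$

We call $Q$ a *nearest neighbor quantizer* if $Q(x)$ is the codeword closest to $x$, with ties going to the least index. Its cells are then convex.

A *tree* $T$ is a finite binary tree with an open or closed halfspace at each internal node and a codeword at each leaf. A vector $x$ descends from the root according to its membership in these halfspaces. Let $T(x)$ be the codeword that it reaches and $N_T(x)$ the number of tests made. The tree *computes* $Q$ if $T(x)=Q(x)$ for all $x$. We identify each node with the convex set of vectors that reach it. At most $2^L$ leaves have depth $L$ or less.

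The following standard fact comes from Kraft's inequality, since each leaf of a tree computing $Q$ lies within one cell.

**Proposition 1** *If $T$ computes $Q$, then $E\,N_T(X)\ge H(Q)$, and $P\{N_T\le I_Q-s\}\le 2^{-s}$ for every $s>0$.* □

For $\kappa\ge1$, call $P$ *$\kappa$-regular* if, after some invertible affine change of coordinates, it has a density $f$ such that

$$E\|X\|\le1\qquad\text{and}\qquad\int|f(x+y)-f(x)|\,dx\le\kappa\|y\|\quad\text{for all }y. \tag{1}$$

Every density of bounded variation with a finite mean is $\kappa$-regular for some $\kappa$. For a block of $d$ independent samples from a fixed such density on the line, $\kappa=O(d^{3/2})$. Every log-concave source, meaning one with a log-concave density, is $40d^3$-regular (Lemma 4).

Our principal result is that the bound of Proposition 1 can nearly be attained.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every $\kappa$-regular source on $\mathbb{R}^d$ and every nearest neighbor quantizer $Q$ with $k$ codewords.*

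*(a) Some tree $T$ computes $Q$ and satisfies*
$$E\,N_T(X)\le H(Q)+Cd\log\big(\kappa+d+H(Q)\big).$$

*(b) For each $\epsilon\in(0,1)$, some tree $T$ satisfies $P\{T\ne Q\}\le\epsilon$ and*
$$\max_xN_T(x)\le\log k+Cd\log\frac{\kappa+d+\log k}{\epsilon}.$$

**Remark:** For a fixed source and fixed $\epsilon$, the tree in (b) has $k(\log k)^{O(d)}$ leaves. Thus $Q$ agrees, outside a set of probability $\epsilon$, with a fixed-depth tree-structured quantizer whose paths are longer than $\log k$ by only $O(\log\log k)$.

For a first-order statement, absolute continuity is all that is required.

**Theorem 2** *Let $P$ be absolutely continuous, and let $Q_1,Q_2,\dots$ be nearest neighbor quantizers with $D_r(Q_n)\to0$ for some $r>0$. Then there are trees $T_n$ computing $Q_n$ such that*
$$N_{T_n}(X)/I_{Q_n}(X)\to1\quad\text{in probability.}$$

**Remark:** The proofs of Theorems 1 and 2 apply without change when $Q$ minimizes $\|x-c_i\|^2+b_i$ for arbitrary offsets $b_i$, as in entropy-constrained quantization.

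For a log-concave source and $k\ge 2^d$, the excess in Theorem 1 is $O(d\log\log k)$ when $\epsilon$ is fixed. This order is correct in $d$ and $k$ simultaneously.

**Theorem 3** *There are absolute constants $\gamma>0$ and $k_0$ with the following property. For all $d\ge5$ and $k\ge\max(2^d,k_0)$, there are a log-concave source on $\mathbb{R}^d$ and a nearest neighbor quantizer $Q$ with at most $k$ codewords such that:*

*(a) every tree computing $Q$ has $E\,N_T(X)\ge H(Q)+\gamma d\log\log k$;*

*(b) every tree with $P\{T\ne Q\}\le1/20$ has $P\{N_T\ge\log k+\gamma d\log\log k\}\ge1/8$.*

At very high rates the codebook in Theorem 3 is specially constructed, and does not have small distortion. At a fixed rate, ordinary random codebooks are already hard.

**Theorem 4** *Fix $R>0$ and $\theta>0$. Let $X$ be standard Gaussian in $\mathbb{R}^d$, and let $Q$ be the nearest neighbor quantizer for $\lceil2^{Rd}\rceil$ independent uniform points on a sphere centered at the origin. With probability tending to one as $d\to\infty$, every tree with $P\{T\ne Q\}\le1/20$ satisfies*
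$$P\{N_T\ge(1/2-\theta)\,d\log d\}\ge1/8.$$

By Theorems 1 and 4, these quantizers require $\Theta(d\log d)$ tests, although their output has only about $Rd$ bits.

The shrinking cell theorem of [14] holds for all quantizers with convex cells. Theorems 1(a) and 2 do not.

**Theorem 5** *Let $P$ be uniform on the unit cube in $\mathbb{R}^4$. There are quantizers $Q_n$ with convex cells and vanishing distortion such that $I_{Q_n}(X)=H(Q_n)\to\infty$ almost surely, and any trees $T_n$ computing them satisfy*
$$P\{N_{T_n}\ge(4/3-o(1))H(Q_n)\}\ge1/4-o(1).$$
*Consequently $E\,N_{T_n}(X)\ge(13/12-o(1))H(Q_n)$.*

## 3 Proofs of Theorems 1 and 2

For a bounded set $U$ and a vector $u$, not necessarily of unit length, let
$$\mathrm{wid}(U,u)=\sup_{x,x'\in U}\langle u,x-x'\rangle.$$
We use two standard facts about a bounded convex set $U\subseteq\mathbb{R}^d$ with non-empty interior. The first is a directional form of the lemma that Nobel [14] draws from Alexander [1].

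**Lemma A** *For every $u\neq0$ and every interval $J$,*
$$\frac{\lambda\{x\in U:\langle u,x\rangle\in J\}}{\lambda(U)}\le\frac{d\,|J|}{\mathrm{wid}(U,u)}.$$

**Proof:** Take $\|u\|=1$. Suppose that a section of $U$ orthogonal to $u$ has area $a$. The cones joining it to the two ends of $U$ show that $\lambda(U)\ge a\,\mathrm{wid}(U,u)/d$. Integrate over $J$. □

**Lemma B** *There are a point $x_0$ and an open ellipsoid $\mathcal E$ centered at the origin such that $x_0+\mathcal E\subseteq U\subseteq x_0+d\,\overline{\mathcal E}$. For $0<\eta<1$, the points $x$ with $x+\eta\mathcal E\subseteq U$ fill a fraction at least $1-d\eta$ of $U$.*

**Proof:** The first assertion is John's theorem [12]. The second holds because every point of $\eta x_0+(1-\eta)U$ qualifies. □

In this section $Q(x)=c_i$, where $i$ is the least index maximizing
$$g_i(x)=\langle a_i,x\rangle+b_i,$$
and the vectors $a_i$ are distinct. The nearest neighbor rule is the case $a_i=c_i$, $b_i=-\|c_i\|^2/2$. This class of rules is preserved by invertible affine changes of coordinates, as is the class of trees.

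The next lemma is the local shrinking cell property. It gives a single direction in which the cell of every point of a node, symmetrized about that point, is at most four times as wide as the node.

**Lemma 1** *Let $A$ be a bounded set on which $Q$ is not constant. Among distinct codewords $c_i,c_j\in Q(A)$, choose a pair maximizing $\mathrm{wid}(A,a_i-a_j)$, and put $u=a_i-a_j$. If $x\in A$ and $x\pm y\in Q[x]$, then*
$$|\langle u,y\rangle|\le2\,\mathrm{wid}(A,u).$$

**Proof:** Let $Q(x)=c_l$, and put $g=g_l-g_i$. Since $c_i\in Q(A)$, the function $g$ is non-positive somewhere in $A$. Therefore
$$g(x)\le\mathrm{wid}(A,a_l-a_i)\le\mathrm{wid}(A,u).$$
Since $g(x+y)\ge0$ and $g(x-y)\ge0$, we also have $|\langle a_l-a_i,y\rangle|\le g(x)$. The same bound holds with $j$ in place of $i$, and the triangle inequality completes the proof. □

Given a cube $K$, we grow a random, possibly infinite, tree with root $K$. Let $p_1,p_2,\dots$ be independent, with $p_t$ uniform on the interval of length $1/(t+1)$ centered at $1/2$. A node $A$ at depth $t-1$ is a leaf if $Q$ is constant on $A$. Otherwise take $u$ from Lemma 1, and split $A$ by the halfspace $\{\langle u,\cdot\rangle\le\tau\}$ that contains a fraction $p_t$ of its volume. Splitting at a random quantile is a familiar device; see for example [7].

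For $x\in K$ define
$$M(x)=\{y:x\pm y\in Q[x]\cap K\},\qquad\Lambda(x)=\log\frac{\lambda(K)}{\lambda(M(x))}.$$
The convex set $x+M(x)$ is the Macbeath region [13] of $x$ in $Q[x]\cap K$. Such regions are used for approximate search in [2].

**Lemma 2** *Fix $x\in K$ and $0<\epsilon\le1/2$. With probability at least $1-\epsilon$, the path of $x$ has length at most*
$$\Lambda(x)+28\,d\log\frac{d+\Lambda(x)}{\epsilon}.$$

**Proof:** Write $\Lambda=\Lambda(x)$, which we may assume is finite. Every node at depth $t$ has volume at most
$$\lambda(K)\prod_{s=1}^t\frac12\Big(1+\frac1{s+1}\Big)=\frac{t+2}{2}\,2^{-t}\lambda(K). \tag{2}$$
Define $\delta$ by $\delta^d=(t+2)2^{\Lambda-t}$, and suppose that $\delta<1$. The set $x+\delta M(x)$ lies in $K$, and its volume is twice the bound (2). If $x$ reaches depth $t$, then one of the first $t$ hyperplanes on its path must meet this set.

Condition on $p_1,\dots,p_{s-1}$, and suppose that $x$ lies in an internal node $A$ at depth $s-1$. By Lemma 1, the next hyperplane can meet $x+\delta M(x)$ only if
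$$|\tau-\langle u,x\rangle|\le2\delta\,\mathrm{wid}(A,u).$$
By Lemma A, this confines $p_s$ to an interval of length $4d\delta$, an event of probability at most $4d\delta(s+1)$. Summing over $s\le t$ gives
$$\Pr\{x\text{ reaches depth }t\}\le2d\delta\,t(t+3)\le24\,d\,t^3\,2^{(\Lambda-t)/d}. \tag{3}$$
This bound holds trivially when $\delta\ge1$.

Put $a=(d+\Lambda)/\epsilon\ge2$ and $t=\lceil\Lambda+28d\log a\rceil\le29a^2$. The right side of (3) is then at most $24\cdot29^3a^{-21}\le1/a\le\epsilon$. □

To cover all of $\mathbb{R}^d$, let $K_j=[-2^j,2^j)^d$. Test in turn whether $x$ lies in $K_0,K_1,\dots$, using at most $2d$ tests for each cube. Then run the random tree of the first cube that contains $x$. Let $N(x)$ be the total number of tests.

Suppose that $P$ has a density $f$. For $r\in\{1,1/2,1/4,\dots\}$, let $f_r$ be obtained by averaging $f$ over each half-open dyadic cube of side $r$.

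**Lemma 3** *Let $0<\epsilon\le1/2$. Suppose that $P(K_j^c)\le\epsilon$ and $\|f-f_r\|_1\le\epsilon$. Then, with probability at least $1-5\epsilon$ over $X$ and the tree,*
$$N(X)\le I_Q(X)+60\,d\log\frac{2^{j+1}\big(d+I_Q(X)\big)}{r\epsilon}.$$

**Proof:** The cube $K_j$ consists of $n=(2^{j+1}/r)^d$ dyadic cubes of side $r$. A *piece* is the intersection $U$ of one of these cubes with a cell $V$ of $Q$. Call $x\in U$ *bad* in either of two cases:

1. $\lambda(U)\le\epsilon r^dP(V)/n$.
2. The piece has positive volume but does not contain $x+(\epsilon/d)\mathcal E$, where $\mathcal E$ is its ellipsoid from Lemma B.

Each cell has at most $n$ pieces and $f_r\le r^{-d}$, so the first case has probability at most $\epsilon$ under $f_r$. So does the second, by Lemma B, since $f_r$ is constant on each piece. Hence $X$ lies in $K_j$ and is not bad with probability at least $1-4\epsilon$.

Fix such a point $x$, write $I=I_Q(x)$, and put $b=2^{j+1}(d+I)/(r\epsilon)\ge4$. The first cube $K$ containing $x$ contains its whole piece $U$, and $\lambda(K)\le nr^d$. Thus
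$$\lambda(M(x))\ge(\epsilon/d)^d\lambda(\mathcal E)\ge(\epsilon/d^2)^d\lambda(U),$$
and consequently
$$\Lambda(x)\le I+2\log n+d\log(d^2/\epsilon)+\log(1/\epsilon)\le I+2d\log b.$$
It follows that $(d+\Lambda(x))/\epsilon\le b^2$. Finding $K$ takes at most $2d(j+1)\le2d\log b$ tests. Lemma 2 now gives the result. □

The random tree can be made finite by stopping at a chosen depth and completing each unfinished path with $k-1$ comparisons among the functions $g_i$. The resulting tree computes $Q$.

**Proof of Theorem 1:** Work in coordinates where (1) holds. Averaging $f$ over dyadic intervals of length $r$ in one coordinate changes it in $L^1$ by at most $r^{-1}\int_{-r}^r\kappa|s|\,ds=\kappa r$. Such averages are contractions of $L^1$, so $\|f-f_r\|_1\le d\kappa r$. Also $P(K_j^c)\le2^{-j}$.

Lemma 3 therefore applies with $2^j\le2/\epsilon$ and $r\ge\epsilon/(2d\kappa)$. Writing $I=I_Q(X)$, we obtain, for every $\epsilon\le1/2$,
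$$\Pr\Big\{N(X)>I+60d\log\big(8d\kappa(d+I)\big)+180d\log(1/\epsilon)\Big\}\le5\epsilon. \tag{4}$$

The random tree does not depend on $\epsilon$. Integrating (4) and applying Jensen's inequality gives
$$E\,N(X)\le H(Q)+60d\log\big(8d\kappa(d+H(Q))\big)+O(d).$$
Make the tree finite at a depth that is exceeded with probability at most $1/k$. This adds at most one to the expectation. Some realization is no worse than the average, which proves (a).

For (b), note that $P\{I_Q>\log(k/\epsilon)\}\le\epsilon$. Combine this with (4), using $\epsilon/6$ in place of $\epsilon$. Some realization then exceeds the depth stated in (b) with probability at most $\epsilon$. Prune it at that depth and label the new leaves arbitrarily. □

**Proof of Theorem 2:** By the theorem of [14], $\mathrm{diam}(Q_n[X])\to0$ in probability. Since $P$ is absolutely continuous, $I_{Q_n}(X)\to\infty$ in probability.

For each $\epsilon$, the hypotheses of Lemma 3 hold with parameters that depend only on $P$ and $\epsilon$. Make the random tree for $Q_n$ finite at a depth exceeded with probability at most $1/n$, and let $N_n$ be its number of tests. Lemma 3 bounds $N_n$ from above and Proposition 1 bounds it from below. Together they give
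$$E\min\big\{1,\,|N_n(X)/I_{Q_n}(X)-1|\big\}\to0,$$
where the expectation is over $X$ and the tree. Let $T_n$ be a realization that is no worse than this average. □

It remains to verify the claim about log-concave sources.

**Lemma 4** *Every log-concave source on $\mathbb{R}^d$ is $40d^3$-regular.*

**Proof:** Take the density $f$ to be upper semicontinuous, with its maximum at $x^*$, and let $h=\ln(f(x^*)/f)$. By Lemma B we may choose coordinates in which $\{h\le1\}$ contains the unit ball and lies in the concentric ball of radius $d$.

Convexity of $h$ gives $\|x-x^*\|\le2d\max(1,h(x))$. For $0<s<1$ it also gives
$$(1-s)^{-d}=\int f((1-s)x+sx^*)\,dx\ge Ee^{sh(X)}\ge1+sEh(X).$$
Letting $s\to0$ shows that $Eh(X)\le d$. Hence $E\|X\|\le5d^2$.

If $\|v\|\le1$, then $f((1-s)x+sv)\ge e^{-s}f(x)$. The density of $(1-s)X+sv$ is therefore at most $e^s(1-s)^{-d}f$, and so lies within $2(d+1)s$ of $f$ in $L^1$. Compare $v=y/\|y\|$ with $v=0$, taking $s=\|y\|/(1+\|y\|)$. This shows that the densities of $X+y$ and $X$ are within $8d\|y\|$ of each other. Rescaling by $1/(5d^2)$ yields (1). □

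## 4 Proofs of Theorems 3 and 4

Two constructions are needed. Random codebooks cover the range in which $\log k$ is at most a fixed power of $d$. A codebook with twisted cells covers the remaining range.

### 4.1 Random codebooks

Let $\sigma$ be the uniform distribution on the unit sphere $S\subseteq\mathbb{R}^d$, and put $\psi(s)=\sigma\{x:x_1>s\}$. Let $c_1,\dots,c_k$ be independent with distribution $\sigma$, where $k=\lceil2^{Rd}\rceil$. Put $p=1/(2k)$, define $\tau$ by $\psi(\tau)=p$, and let
$$W=\bigcup_{i=1}^k\{x\in S:\langle c_i,x\rangle>\tau\}.$$
Then $\sigma(W)\le1/2$. We show that $W$ is nevertheless spread throughout every set that has few faces and is not too small.

**Lemma 5** *Fix $R>0$ and an integer $b\ge1$. There are numbers $\alpha=\alpha_d$ with $\log(1/\alpha)=(1/2-o(1))d\log d$ for which the following holds with probability tending to one. If $A$ is the intersection of $S$ with at most $d^b$ halfspaces and $\sigma(A)\ge2\alpha$, then $\sigma(A\cap W)\ge\sigma(A)/4$.*

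**Proof:** The density of $x_1$ under $\sigma$ is proportional to $(1-s^2)^{(d-3)/2}$. Hence $\tau\ge\tau_0$ for large $d$, where $\tau_0>0$ depends only on $R$. For $a\ge1$, a change of variables and the inequality $1-a^2s^2\le(1-s^2)e^{-(a^2-1)s^2}$ give
$$\psi(a\tau)\le a\,e^{-(d-3)(a^2-1)\tau^2/2}\,p.$$

Put
$$\delta=\frac{\ln d}{\sqrt d},\qquad\beta=2e^{-\tau_0^2(\ln d)^2/9},\qquad\alpha=\frac{\delta^{d-1}}{\beta}.$$
Suppose that $x,x'\in S$ and $\|x-x'\|\ge\delta$. If the cap of $c_i$ contains both points, then $c_i$ has inner product greater than $(1+\delta^2/8)\tau$ with the unit vector along $x+x'$. For large $d$ this has probability at most $p\beta$.

Fix a set $A\subseteq S$ with $\sigma(A)\ge\alpha$, and let $\sigma_A$ be $\sigma$ conditioned on $A$. The points within distance $\delta$ of a given point have $\sigma$-measure at most $\delta^{d-1}$, and so $\sigma_A$-measure at most $\beta$. By Fubini's theorem, the $\sigma_A$-measure of one random cap has second moment at most $2p\beta$.

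Let $Z_i$ be the $\sigma_A$-measure of the union of the first $i$ caps, and let $Y_i=Z_i-Z_{i-1}\ge0$. Given the earlier codewords, $Y_i$ has mean $\mu_i=p(1-Z_{i-1})$ and second moment at most $2p\beta$. Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$, the conditional expectation of $e^{s(\mu_i-Y_i)}$ is at most $e^{s^2p\beta}$ for every $s>0$. If $Z_k\le0.3$, then $\sum_i(\mu_i-Y_i)\ge0.35-0.3$. Chernoff's bound therefore gives
$$\Pr\{\sigma_A(W)\le0.3\}\le e^{-1/(800\beta)}. \tag{5}$$

Changing the unit normal and the offset of a halfspace by at most $\xi$ each changes its intersection with $S$ by measure at most $4\xi\sqrt d$. Take $\xi=\alpha/(200d^{b+1/2})$. We obtain a fixed family of at most $(3/\xi)^{(d+1)d^b}$ sets that approximates every set in the statement to within measure $\alpha/50$.

The logarithm of the size of this family is bounded by a polynomial in $d$, while $1/\beta$ grows faster than every polynomial. By (5), with probability tending to one, $W$ covers a fraction at least $0.3$ of every member of measure at least $\alpha$. For a set $A$ as in the statement, it follows that
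$$\sigma(A\cap W)\ge0.3\,\big(\sigma(A)-\alpha/50\big)-\alpha/50\ge\sigma(A)/4.\qquad\square$$

**Lemma 6** *Fix a codebook satisfying the conclusion of Lemma 5, and an integer $k'\ge1$ such that $L=\log(k'/\alpha)-4$ is at most $d^b-1$. Let the source be $(G,V)$, where $G$ is standard Gaussian in $\mathbb{R}^d$ and $V$ is independent and uniform on $[0,1]$. Let $Q$ be the nearest neighbor quantizer for the product of this codebook with the midpoints of $k'$ equal subintervals of $[0,1]$. If $P\{T\ne Q\}\le1/20$, then $P\{N_T>L\}\ge1/8$.*

**Proof:** Condition on $\|G\|$ and $V$. Each leaf then determines a set $A\subseteq S$ of directions $G/\|G\|$. If its codeword has first component $c_i$, put
$$A'=\{x\in A:\langle c_i,x\rangle\le\tau\}.$$
The sets $A'$ cover $S\setminus W$, so their total measure is at least $1/2$. The tree is wrong at every point of $A'\cap W$.

Consider the event that the direction lies in $A'$ for a leaf of depth at most $L$. We divide it into three parts and bound their unconditional probabilities.

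1. If $\sigma(A')\ge2\alpha$, then by Lemma 5 the tree is wrong on at least a quarter of $A'$. This part has probability at most $4/20$.
2. The part where $\sigma(A')<2\alpha$ and the tree is wrong has probability at most $1/20$.
3. If $\sigma(A')<2\alpha$ and the tree is right, then $V$ lies in the subinterval named by the leaf. This part has probability at most $2^L\cdot2\alpha/k'=1/8$.

These bounds sum to $3/8$, so $P\{N_T>L\}\ge1/2-3/8$. □

**Proof of Theorem 4:** The cells do not depend on the radius of the sphere. Apply Lemmas 5 and 6 with $b=2$ and $k'=1$ to trees that ignore $V$. □

### 4.2 Twisted cells

The second construction uses the following fact of plane geometry.

**Lemma 7** *Let $B$ be a closed disc of radius $r$, and let $g,g'$ be affine functions whose gradients make an angle $\phi\in(0,\pi)$. Suppose that both functions are non-negative at some point of $B$, and both are non-positive at some point of $B$. Then $gg'<0$ on an open disc of radius $r\phi^2/40$ contained in $B$.*

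**Proof:** Take $B$ to be the unit disc. The sets $\{g\ge0\}$ and $\{g'\ge0\}$ meet its boundary in arcs of half-lengths $a$ and $a'$. By symmetry assume that $a\ge a'$, and that the arcs are centered at the angles $0$ and $\phi$.

Move from the first given point along the bisector of the gradients. We reach a point of both arcs, so $a+a'\ge\phi$. Moving from the second point in the opposite direction gives $(\pi-a)+(\pi-a')\ge\phi$.

These two inequalities show that $g>0>g'$ on the open arc $(-a,\phi-a')$, and hence on its convex hull. The arc has length at least $\phi$, so its hull contains an open disc of radius $\sin^2(\phi/4)\ge\phi^2/40$. □

**Lemma 8** *Suppose that $d\ge5$, that $\log k\ge d^{300}$, and that $k$ exceeds a sufficiently large absolute constant. Let $P$ be uniform on $[-1/4,1/4]^d$. There is a nearest neighbor quantizer $Q$ with at most $k$ codewords such that $P\{T\ne Q\}\le1/20$ implies*
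$$P\{N_T>\log k+(d\log\log k)/640\}\ge1/2.$$

**Proof:** Put $m=\lfloor(d-1)/4\rfloor\ge d/8$, and let $n$ be the largest integer with $(2n+1)^{2m}\le k$. Then
$$k\le(3n)^{2m},\qquad\log n\ge(\log k)/d\ge d^{299},\qquad\log\log n\ge\tfrac12\log\log k. \tag{6}$$
Set
$$\rho=(\log n)^{-1/10},\qquad D=68m^{3/2}.$$
By (6), for large $k$,
$$48Dm^2\rho<1\qquad\text{and}\qquad9(16mD)^4\rho\le\rho^{1/2}. \tag{7}$$
All limits below are as $k\to\infty$, uniformly in the permitted values of $d$.

*The quantizer.* Write the first $4m$ coordinates as $(z,t)\in\mathbb{C}^m\times\mathbb{C}^m$, and let $K=[-1/4,1/4]^{4m}$. Products and conjugates of vectors are taken componentwise. Since $|t_j|\le1/2$ on $K$, each point of $K$ has a unique representation
$$(z,t)=\Phi(w,t)=(w+t\bar w,\ t),$$
and $|w_j|<1$. For fixed $w$ the map $\Phi(w,\cdot)$ is affine. The cells will be thin neighborhoods of the images of these maps.

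For $y$ in the grid $(n^{-1}\mathbb{Z}^2\cap[-1,1]^2)^m\subseteq\mathbb{C}^m$, define the affine function
$$g_y(z,t)=\sum_{j=1}^m\Big(\mathrm{Re}(z_j\bar y_j)-\tfrac12|y_j|^2-\tfrac12\mathrm{Re}(t_j\bar y_j^{\,2})\Big).$$
Let $q_j(v)=|v|^2+\mathrm{Re}(t_j\bar v^2)$, which lies between $|v|^2/2$ and $3|v|^2/2$. The $j$'th summand equals
$$\tfrac12q_j(w_j)-\tfrac12q_j(y_j-w_j).$$
Hence any $y$ that maximizes $g_y(z,t)$ to within $1/(2n^2)$ satisfies $|y_j-w_j|\le2/n$ for all $j$. In that case $(z,t)$ lies in
$$U_y=\{(z,t)\in K:|z_j-y_j-t_j\bar y_j|\le3/n\text{ for all }j\}.$$

Write $g_y=\langle a_y,\cdot\rangle+b_y$. For a large number $Z$, define codewords in $\mathbb{R}^d$ by
$$c_y=\Big(a_y,\ \sqrt{Z^2-2b_y-\|a_y\|^2},\ 0,\dots,0\Big).$$
The nearest codeword to $x$ maximizes
$$g_y(z,t)+x_{4m+1}\Big(\sqrt{Z^2-2b_y-\|a_y\|^2}-Z\Big).$$
The second term tends to zero uniformly on the support of $P$ as $Z\to\infty$. Fix $Z$ so large that, on this support, $Q(x)=c_y$ implies $(z,t)\in U_y$.

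*Accurate leaves.* Let $T$ be a tree with $P\{T\ne Q\}\le1/20$. Condition on the last $d-4m$ coordinates, and regard each leaf as a convex subset $A$ of $K$. Call a leaf with codeword $c_y$ *accurate* if $\lambda(A\cap U_y)\ge\lambda(A)/2>0$. The tree is wrong on at least half of every other leaf. The unconditional probability of reaching a leaf that is not accurate is therefore at most $1/10$.

On an accurate leaf use the affine coordinates $(\zeta,t)$, where
$$\zeta=n(z-y-t\bar y),$$
and let $\tilde A$ be the image of $A$. At least half of $\tilde A$ lies in the ball of radius $4\sqrt m$ about the origin. By Lemma A, its diameter is at most $64m^{3/2}$, so it lies in the ball of radius $D$. In particular,
$$|w_j-y_j|\le2D/n\quad\text{throughout }A,\text{ for every }j. \tag{8}$$

Let $\mathcal E$ be the ellipsoid of $\tilde A$ from Lemma B. Its semi-axes are at most $D$. Call the accurate leaf *thin* if at least $m$ semi-axes are less than $\rho$, or if one is less than $\rho^m$. Otherwise call it *fat*.

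A thin leaf has $\lambda(\tilde A)\le(8mD)^{4m}\rho^m$. By (6) and (7), its conditional probability is
$$2^{4m}n^{-2m}\lambda(\tilde A)\le\rho^{m/2}/k. \tag{9}$$
We show next that fat leaves have total probability $o(1)$.

*Displacements within a fat leaf.* Let $\mathcal T$ be the set of triples $(j,s,s')$ with $1\le j\le m$ and $s,s'\in\mathbb{C}^m$ such that $s_j=\rho^2$, $s'_j=i\rho^2$, and all other components lie in $\rho^{m+1}\mathbb{Z}^2$ and have modulus at most one. Then
$$\log|\mathcal T|=O(m^2\log\log n). \tag{10}$$
For each triple, let $G(j,s,s')$ be the set of points $\Phi(w,t)$ such that
$$\Phi(w,t),\qquad\Phi(w,t+s),\qquad\Phi(w,t+s')$$
lie in one accurate leaf. We claim that these sets cover at least half of each fat leaf.

Put $\eta=1/(8m)$. By Lemma B, at least half of $\tilde A$ consists of points that remain in $\tilde A$ after any displacement in $\eta\mathcal E$. Fix such a point, with parameters $(w,t)$. Replacing $t$ by $t+s$, with $w$ fixed, displaces it by
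$$\Delta(s)=\big(ns(\bar w-\bar y),\ s\big).$$
By (8), $\|\Delta(s)\|\le3D\|s\|$.

Let $\Sigma$ be the set of $s$ for which $\Delta(s)$ lies in the span of the semi-axes of length at least $\rho$. This is a real subspace of $\mathbb{C}^m$ of codimension at most $m-1$. The orthogonal projection onto $\Sigma^\perp$ has trace at most $m-1$, so one of its $m$ diagonal $2\times2$ blocks, say the $j$'th, has trace at most $1-1/m$. The $j$'th block of the projection onto $\Sigma$ then has both eigenvalues at least $1/m$. Consequently, for each $v\in\mathbb{C}$ there is $s\in\Sigma$ with $s_j=v$ and $\|s\|\le m|v|$.

Take $v=\rho^2$ and $v=i\rho^2$. By (7), each resulting displacement has norm at most $3Dm\rho^2<\eta\rho/2$, so it lies in $(\eta/2)\mathcal E$. Now round the other components of $s$ to $\rho^{m+1}\mathbb{Z}^2$. This adds a displacement of norm at most $3D\sqrt m\,\rho^{m+1}<\eta\rho^m/2$, which also lies in $(\eta/2)\mathcal E$. The claim follows.

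*Each set $G(j,s,s')$ is small.* Fix a triple, the vector $t$, and all components of $w$ except $w_j$. Let $G\subseteq[-1,1]^2$ be the set of $w_j$ for which $\Phi(w,t)\in G(j,s,s')$. We show that every closed disc $B$ of radius $r\ge8D/n$ contains an open disc of radius $r\rho^4/360$ that misses $G$.

If all points of $G\cap B$ reach one leaf, then $G\cap B$ has diameter at most $r/2$ by (8), and the assertion is clear. Otherwise consider the first node at which they do not all go the same way. Let $u\in\mathbb{C}$ be the component of its normal vector along $z_j$. Since the test separates two of these points, $u\ne0$.

Evaluate the affine function defining the test at $\Phi(w,t)$, $\Phi(w,t+s)$ and $\Phi(w,t+s')$. This gives three affine functions of $w_j$, with gradients
$$u+t_j\bar u,\qquad u+t_j\bar u+\rho^2\bar u,\qquad u+t_j\bar u+i\rho^2\bar u.$$
Their lengths lie between $|u|/2$ and $3|u|/2$. The two increments are orthogonal, so one of the last two gradients makes an angle $\phi$ with the first for which $\sin\phi\ge\rho^2/3$.

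At each point of $G\cap B$ the test has the same outcome at all three vectors, since they reach the same leaf. No two of the three functions can therefore have opposite signs there. Both outcomes occur in $G\cap B$, so Lemma 7 supplies the required disc.

Put $M=\lceil1100\rho^{-4}\rceil$, and divide a square of side at least $16D/n$ into $M^2$ equal subsquares. Applying the assertion to its inscribed disc shows that one subsquare misses $G$. Starting from $[-1,1]^2$, we may repeat this for at least $\log(n/8D)/\log M$ generations. For large $k$ this gives
$$\lambda(G)\le4\exp\Big(-\frac{\log(n/8D)}{M^2\log M}\Big)\le4\exp\big(-(\log n)^{0.15}\big).$$

Given $t$ and the other components, $w_j$ has density at most $4$. By (6) and (10), the union of the sets $G(j,s,s')$ has probability $o(1)$. The same is therefore true of the fat leaves.

*Conclusion.* Let $L=\log k+(m/4)\log(1/\rho)$. By (9), thin leaves of depth at most $L$ have total probability at most $\rho^{m/4}=o(1)$. The estimates for thin and fat leaves are uniform in the coordinates on which we conditioned. Hence
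$$P\{N_T\le L\}\le1/10+o(1).$$
Finally, (6) gives $L-\log k=(m/40)\log\log n\ge(d\log\log k)/640$. □

**Proof of Theorem 3:** We first establish (b) with the constant $1/900$. If $\log k\ge d^{300}$, this follows from Lemma 8.

Otherwise $d>(\log k_0)^{1/300}$, so we may assume that $d$ is large. Apply Lemmas 5 and 6 in dimension $d-1$, with $R=1$, $b=301$ and $k'=\lfloor k/2^{d-1}\rfloor$. The source is log-concave on $\mathbb{R}^d$, there are at most $k$ codewords, and
$$L\ge\log k-d-4+(1/2-o(1))\,d\log d\ge\log k+(d\log\log k)/900.$$

For (a), let $T$ compute $Q$ and put $s=(d\log\log k)/900$. Since $P\{I_Q>\log k+4\}\le1/16$, part (b) gives
$$P\{N_T-I_Q\ge s-4\}\ge1/16.$$
By Proposition 1, the negative part of $N_T-I_Q$ has expectation less than $2$. Therefore
$$E\,N_T(X)-H(Q)\ge(s-4)/16-2\ge s/20$$
when $k_0$ is large. Both assertions hold with $\gamma=1/18000$. □

## 5 Proof of Theorem 5

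The cells will be interlaced rods, of the kind used in lower bounds for binary space partitions [15]. In four dimensions such rods can fill space. With $*$ denoting a free coordinate, the eight edges
$$*010,\quad*011,\quad1{*}00,\quad1{*}01,\quad01{*}0,\quad01{*}1,\quad000*,\quad111*$$
partition $\{0,1\}^4$, and two of them run in each direction. Give the unit cube $a+[0,1)^4$, $a\in\mathbb{Z}^4$, *type* $j$ if $a\bmod2$ lies on an edge of direction $j$. Cubes of type $j$ join into rods parallel to the coordinate vector $e_j$.

Let $n$ be even and put $m=\lceil\log n\rceil$. Rescale the source to be uniform on $[0,mn)^4$, and cut the rods in this cube into lengths $n$. Take the resulting boxes as the cells of $Q_n$, with their centers as codewords. Divide the exterior into eight further convex cells, with any distinct new codewords.

On the original scale each box has diameter at most $2/m$, so the distortion vanishes. Moreover, almost surely,
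$$I_{Q_n}(X)=H(Q_n)=\log(m^4n^3)=(3+o(1))\log n.$$

Let $T$ compute $Q_n$. Call a point $x$ of type $j$ *exposed* if at least one of $x\pm9e_j$ lies outside the leaf of $x$. A leaf that meets the cube is a convex subset of a rod of unit cross-section. Its exposed points therefore have volume at most $18$.

Choose uniformly one of the aligned blocks of side $2$. Within it choose points $X_1,\dots,X_4$, with $X_j$ uniform among the points of type $j$. They lie in different cells, so there is a first node at which they do not all go the same way. The hyperplane at that node passes within distance $4$ of all four points. Its unit normal has some component, say the $j$'th, of modulus at least $1/2$. The points $X_j\pm9e_j$ then lie strictly on opposite sides of the hyperplane, so $X_j$ is exposed.

Each type has probability $1/4$, so it follows that $X$ is exposed with probability at least $1/4$. On the other hand,
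$$P\{x:x\text{ is exposed and }N_T(x)\le4\log n\}\le\frac{18n^4}{(mn)^4}\to0.$$
This proves the first assertion. By Proposition 1, $N_T(X)\ge(1-o(1))H(Q_n)$ with probability tending to one. Hence
$$E\,N_T(X)\ge\Big(\frac34+\frac14\cdot\frac43-o(1)\Big)H(Q_n)=\Big(\frac{13}{12}-o(1)\Big)H(Q_n).\qquad\square$$
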